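# Placement Delivery Arrays with Few Missing Packets: A Sharp Cube-Root Tradeoff and Pareto-Optimal Arrays from Partial Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Yan, Tang and Jiang proved that the Maddah-Ali–Niesen placement delivery array (PDA) and its conjugates are Pareto-optimal with respect to the rate $R$ and the packet number $F$. Let $h=K(1-M/N)$ be the average number of the $K$ users who do not cache a packet. For $h=3$, two of their arrays have packet numbers of orders $K^{3/2}$ and $K^3$. We ask what the tradeoff is between these orders. We prove that every PDA with $h>2$ satisfies
$$R>\Big(1-\frac MN\Big)\big(1+c_hF^{-1/3}\big),\qquad c_h=\frac{(18(h-2)^2)^{1/3}}{h}.$$
The constant $c_h$ is asymptotically exact for every fixed $2<h<3$ throughout the range $K^{3/2}\ll F\ll K^3$, and for $h=3$ when $F=\Theta(K^2)$. The underlying finite inequality is an equality precisely for partial geometries with $\alpha=2$. These geometries give Pareto-optimal PDAs, and a companion inequality shows that an array obtained from the Golay code is Pareto-optimal. We also solve the problem of Niu and Cao on PDAs with two integers in each column.

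**Index Terms.** Coded caching, placement delivery array, lower bound, Pareto-optimal, conjugate, partial geometry.

## I. Introduction

In the coded caching system of Maddah-Ali and Niesen [2], a server with $N$ files broadcasts to $K$ users, each of whom can store $M$ files. A scheme is judged by its rate $R$ and by the number $F$ of packets into which it splits a file. Yan et al. [3] described a large class of schemes by placement delivery arrays (PDAs). Many constructions that trade $R$ against $F$ are now known in this language, for example [3]–[5].

Cheng, Yan, Tang and Jiang [1] studied the PDAs for which neither parameter can be improved. They gave two lower bounds and observed that the rows, columns and integers of a PDA can exchange roles. In this way they obtained three Pareto-optimal families: the Maddah-Ali–Niesen (MN) PDA and two of its conjugates. Further bounds and exact values appear in [7], [8]. A general bound expressed through the positions of the stars, with applications to the bipartite graph and partition PDAs, is given in [9].

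Example 5 of [1] compares the MN PDA with its conjugate $\mathbf P_1$ at the memory ratio $M/N=1-3/K$. Their packet numbers are $\Theta(K^3)$ and $\Theta(K^{3/2})$. Each array meets one of the two bounds of [1]. This raises the question studied here: *what is the Pareto frontier between these two arrays?*

We measure a rate by its *excess* $R/(1-M/N)-1$ over the rate needed by a single user, and we put $h=K(1-M/N)$. Our results are as follows.

- We derive a third lower bound (Theorem 1). It implies that the excess is larger than $c_hF^{-1/3}$ whenever $h>2$.
- We construct PDAs with excess $(1+o(1))c_hF^{-1/3}$ for every fixed $2<h<3$ and $K^{3/2}\ll F\ll K^3$ (Theorem 7). For $h=3$ we obtain a matching construction only when $F=\Theta(K^2)$.
- Equality in the bound characterizes the partial geometries $pg(s,\tau,2)$ (Theorem 3). For $s,\tau\ge2$, all conjugates of the resulting arrays are Pareto-optimal (Theorem 4). So is a $(2048,2048,24,1036288)$ PDA obtained from the Golay code (Theorem 5).
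- We prove the formula proposed in [7, Problem 3.7] for PDAs with two integers in each column (Theorem 2).

The closest earlier result is due to Alon, Moitra and Sudakov [6, Theorem 3.9]. In the present language, it says that an $F\times K$ array in which every integer occurs $r\ge 3$ times has $\Omega(r^{2/3}(KF)^{2/3})$ stars. So for arrays with constant multiplicities, the exponent $1/3$ in the lower bound follows from their work by conjugation. Our counting arguments refine their idea of recovering an entry from a short path of stars. The new points are the exact inequality, its validity for arbitrary multiplicities, the equality cases, and the construction with the matching constant.

Section II recalls the definitions and known bounds. Section III contains the new lower bounds, and Section IV gives Pareto-optimal PDAs. The asymptotic tradeoff is proved in Section V and compared with known PDAs in Section VI. Section VII concludes the paper.

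## II. Preliminaries

For positive sequences, $a\ll b$ means $a/b\to0$.

### A. Placement delivery arrays

**Definition 1** ([3]). An $F\times K$ array with entries in $\{*\}\cup\{0,\dots,S-1\}$ is a $(K,F,Z,S)$ *PDA* if it satisfies the following conditions.

- **C1.** If two distinct cells $(i,j)$ and $(i',j')$ contain the same integer, then $i\neq i'$, $j\ne j'$, and the cells $(i,j')$ and $(i',j)$ contain stars.
- **C2.** Every column contains exactly $Z$ stars.

We allow unused integers, which only strengthens the lower bounds. The word *array* will always mean an array satisfying C1. An array is *$r$-regular* if every integer used in it occurs exactly $r$ times.

A $(K,F,Z,S)$ PDA gives a scheme with packet number $F$, memory ratio $M/N=Z/F$ and rate $R=S/F$ [3]. It is *Pareto-optimal* if no PDA with the same $K$ and the same memory ratio has $F'\le F$ and $R'\le R$ with one inequality strict. For $Z<F$ we write
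$$d=F-Z,\qquad t=\frac{KZ}{F},\qquad h=\frac{Kd}{F}=K-t,\qquad g=\frac{Kd}{S}.$$
Thus $t$ is the average number of stars in a row. The number $g$ is called the *gain*. The excess of the rate is $(S-d)/d$.

### B. Conjugates and known bounds

**Lemma 1** ([1, Theorems 3, 5, 6 and 7]).

1. Represent an array by the triples (row, column, integer) of its integer entries. Permuting the three coordinates gives another array, called a *conjugate*. In particular, a $(K,F,Z,S)$ PDA $\mathbf P$ gives a $(K,S,S-d,F)$ PDA $\mathbf P^c$, and $\mathbf P^c$ has gain $h$.
2. Every PDA with $Z<F$ satisfies $g\le t+1$ and $g\le Z+1$. If $Z>0$, it also satisfies $S\ge\lceil h\rceil+d-1$.

The inequality $g\le t+1$ is the first bound of [1]. The other two follow from its second bound. Note that C1 also bounds each individual multiplicity by $Z+1$.

## III. Lower Bounds

### A. A third lower bound

Let $\mathbf P$ be a $(K,F,Z,S)$ PDA. Denote by $g_u$ the multiplicity of an integer $u$, by $t_i$ the number of stars in row $i$, and by $U_i$ the set of the $K-t_i$ integers in row $i$.

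**Lemma 2.** For every row $i$,
$$\sum_{u\in U_i}\frac{(g_u-1)(g_u-2)}{Z-g_u+2}\le t_i(t_i-1). \tag{1}$$

*Proof.* Let $(j,j')$ be an ordered pair of distinct columns having stars in row $i$. Let $U(j,j')$ consist of the integers of $U_i$ that occur in both columns. By C1, each $u\in U_i$ lies in exactly $(g_u-1)(g_u-2)$ of these $t_i(t_i-1)$ sets.

The members of $U(j,j')$ occupy distinct rows of column $j'$, and each of these rows has a star in column $j$. Fix $u\in U(j,j')$. Its $g_u-2$ occurrences outside the two columns lie in rows that have stars in both columns. Since column $j$ has $Z$ stars,
$$|U(j,j')|\le Z-g_u+2\qquad\text{for every }u\in U(j,j'). \tag{2}$$
Hence $\sum_{u\in U(j,j')}1/(Z-g_u+2)\le1$. Summing over $(j,j')$ gives (1). ∎

**Theorem 1.** Let $r\in\{3,4\}$. Suppose that a $(K,F,Z,S)$ PDA has $r-1\le Z<F$ and $\varphi:=3-2r/g>0$. Then
$$(r-1)(r-2)\,\varphi^2\,(F-Z)\le Z\,(Z-r+2)\,(t-1). \tag{3}$$
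If equality holds, then the PDA is $r$-regular, every row has $t$ stars, and (1) is an equality for every row.

*Proof.* For integers $1\le\gamma\le Z+1$ put
$$w(\gamma)=\sqrt{\frac{(\gamma-1)(\gamma-2)}{Z-\gamma+2}}.$$

*Step 1.* We claim that
$$3-\frac{2r}{\gamma}\le\frac{w(\gamma)}{w(r)}, \tag{4}$$
with equality only if $\gamma=r$ or $(r,\gamma)=(3,2)$.

For $\gamma\le2$ the right side is $0$, and the claim is immediate. For $(r,\gamma)=(4,3)$, the square of the right side is $(Z-2)/(3(Z-1))\ge1/6>1/9$.

For $\gamma>r$, the square of the right side is at least
$$\frac{(\gamma-1)(\gamma-2)}{(r-1)(r-2)},$$
which is larger than $(\gamma/r)^2$. This settles $\gamma\ge2r$, since $x\ge3-2/x$ for $x\ge2$. The remaining pairs $(r,\gamma)$ are $(3,4),(3,5),(4,5),(4,6),(4,7)$. For them the required inequalities are, respectively,
$$3>\tfrac94,\qquad 6>\tfrac{81}{25},\qquad 2>\tfrac{49}{25},\qquad \tfrac{10}3>\tfrac{25}9,\qquad 5>\tfrac{169}{49}.$$

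*Step 2.* Put $T_i=\sum_{u\in U_i}(3-2r/g_u)$. There are $Kd=F(K-t)$ integer entries and at most $S$ distinct integers. Therefore
$$\sum_iT_i\ge3Kd-2rS=\varphi F(K-t). \tag{5}$$
For $1\le x\le K$ define
$$f(x)=\frac{\sqrt{x(x-1)(K-x)}}{w(r)}.$$
If $t_i\ge1$, then (4), the Cauchy–Schwarz inequality and (1) give $T_i\le f(t_i)$. If $t_i=0$, every integer in the row has multiplicity one, so $T_i=(3-2r)K\le-3K$.

The function $f$ is strictly concave. Indeed, up to a constant it is the product of the increasing concave function $\sqrt{x(x-1)}$ and the decreasing concave function $\sqrt{K-x}$.

*Step 3.* Since $\varphi>0$, we have $g>2$. Lemma 1 gives $1<g-1\le t<K$, and hence
$$\varphi\le\frac{3(g-2)}g<\frac32(t-1).$$
Inequality (3) is equivalent to $\varphi(K-t)\le f(t)$. Suppose that it fails or is an equality, so that
$$f(t)\le\varphi(K-t). \tag{6}$$
Let $\lambda$ be the tangent line to $f$ at $t$. We have $f'(t)/f(t)<\frac1{2t}+\frac1{2(t-1)}$, so
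$$\lambda(0)=f(t)-tf'(t)>-\frac{f(t)}{2(t-1)}>-\frac{3K}4 .$$
Consequently $T_i\le\lambda(t_i)$ for every row, including the rows without stars. Equality requires $t_i=t$. Since the $t_i$ have mean $t$, (5) and (6) give
$$\varphi F(K-t)\le\sum_iT_i\le Ff(t)\le\varphi F(K-t).$$

Thus (6) is an equality, which proves (3), and every estimate used above is tight. In particular, $t_i=t$ and (1) is tight for all $i$. By the equality case of Cauchy–Schwarz, $w(g_u)$ is constant on $U_i$. This constant is positive because $T_i=f(t)>0$. The equality case of (4) now gives $g_u=r$. ∎

**Remark 1.** If $g>2$, then $Z\ge2$ by Lemma 1, so the case $r=3$ applies. It reads
$$2\varphi^2(F-Z)\le Z(Z-1)\Big(\frac{KZ}F-1\Big),\qquad \varphi=\frac{3(g-2)}{g}. \tag{7}$$

### B. Regular arrays without condition C2

Exchanging columns and integers turns a PDA into a $d$-regular array that need not satisfy C2. The next two results treat such arrays.

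**Lemma 3.** If a $3$-regular $F\times K$ array has $E$ stars and $n>0$ integer entries, then $E/K>1$, $E/F>1$ and
$$2n\le E\Big(\frac EK-1\Big)\Big(\frac EF-1\Big).$$

*Proof.* Let $z_j$ and $t_i$ count the stars in column $j$ and row $i$. There are $2n$ ordered triples $(i_1,j_1),(i_2,j_2),(i_3,j_3)$ of distinct cells containing the same integer. Assign each triple to the star $(i_3,j_2)$, and let $m_{ij}$ be the number of triples assigned to the star $(i,j)$.

Given this star, the triple is determined by $i_1$ and $j_1$. The cells $(i_1,j)$ and $(i,j_1)$ are further stars, so $m_{ij}\le(z_j-1)(t_i-1)$. Also $\sum_im_{ij}=2(F-z_j)$ and $\sum_jm_{ij}=2(K-t_i)$. By Jensen's inequality, omitting terms of weight zero,
$$\log\frac{2n}{E}\le\sum_{i,j}\frac{m_{ij}}{2n}\log m_{ij}\le\sum_j\frac{F-z_j}{n}\log(z_j-1)+\sum_i\frac{K-t_i}{n}\log(t_i-1).$$
Concavity gives $\sum_j(F-z_j)z_j\le nE/K$. A second application of Jensen's inequality therefore shows that $E/K>1$ and bounds the sum over $j$ by $\log(E/K-1)$. The sum over $i$ is treated in the same way. ∎

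Niu and Cao [7] showed that the value in the next theorem is attainable. They proved its optimality in several cases, including $F\le6$, and left the general case open.

**Theorem 2.** For $F,S\ge2$, the largest $K$ for which a $(K,F,F-2,S)$ PDA exists is
$$\frac{(F-1)(S-1)+\gcd(F,S)-1}{2}.$$

*Proof.* By Lemma 1, such a PDA is equivalent to a $2$-regular $F\times S$ array with $FS-2K$ stars. We show that the least possible number of stars is $F+S-\gcd(F,S)$.

Regard the stars as the edges of a bipartite graph on all $F$ rows and $S$ columns. Let its $i$th component have row set $A_i$ and column set $B_i$. For $i\ne j$, every cell of $A_i\times B_j$ contains an integer. By C1, the other occurrence of that integer lies in $A_j\times B_i$. Hence $|A_i||B_j|=|A_j||B_i|$.

Summing over $j$ gives $|A_i|S=|B_i|F$. So $|A_i|$ is a positive multiple of $F/\gcd(F,S)$, and there are at most $\gcd(F,S)$ components. The graph therefore has at least $F+S-\gcd(F,S)$ edges.

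Conversely, dissect the rectangle into squares by the Euclidean algorithm. Their side lengths sum to $F+S-\gcd(F,S)$. In each square, put stars on the diagonal and a new integer in each pair of cells symmetric about the diagonal. ∎

## IV. Pareto-Optimal PDAs from Combinatorial Designs

We first show that equality in Theorem 1 implies Pareto-optimality.

**Lemma 4.** Let $\mathbf P$ be a PDA of gain $r\in\{3,4\}$ for which (3) is an equality. Then $\mathbf P$ and $\mathbf P^c$ are Pareto-optimal.

*Proof.* Let $\mathbf P$ have parameters $(K,F,Z,S)$ and put $\mu=Z/F$. Consider any PDA with $K$ columns, gain $g'\ge r$, memory ratio $\mu'\le\mu$, and $Z'\le Z$ stars per column. It has $Z'\ge r-1$ and $\varphi':=3-2r/g'\ge1$. Theorem 1 gives
$$\begin{aligned}(r-1)(r-2)\varphi'^2\,\frac{1-\mu'}{\mu'}&\le(Z'-r+2)(K\mu'-1)\\&\le(Z-r+2)(K\mu-1)=(r-1)(r-2)\frac{1-\mu}{\mu}.\end{aligned}$$
This forces $g'=r$, $\mu'=\mu$ and $Z'=Z$.

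A PDA with the same $K$ and memory ratio as $\mathbf P$, and no larger rate or packet number, satisfies these hypotheses. It therefore has the parameters of $\mathbf P$.

Now let a $(K,F_1,F_1-d_1,S_1)$ PDA have the memory ratio of $\mathbf P^c$, and no larger rate or packet number. Then $d_1/F_1=d/S$, $d_1\le d$ and $S_1/d_1\le F/d$. Its conjugate is a $(K,S_1,S_1-d_1,F_1)$ PDA of gain $r$, with
$$\mu'=1-\frac{d_1}{S_1}\le\mu,\qquad Z'=d_1\Big(\frac{S_1}{d_1}-1\Big)\le F-d=Z.$$
By the first paragraph both are equalities. Hence $S_1=F$, $d_1=d$ and $F_1=S$. ∎

### A. Partial geometries

A *partial geometry* $pg(s,\tau,\alpha)$ [10] is a system of points and lines with the following properties:

- every line has $s+1$ points, and every point is on $\tau+1$ lines;
- two points lie on at most one common line;
- a point outside a line is collinear with exactly $\alpha$ points of that line.

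For $\alpha=2$, the numbers of points and lines are
$$v=\frac{(s+1)(s\tau+2)}2,\qquad b=\frac{(\tau+1)(s\tau+2)}2 .$$

**Theorem 3.** A PDA with $g>2$ attains equality in (7) if and only if it has gain $3$ and its stars form the incidence matrix of a $pg(t-1,Z-1,2)$, with columns as points and rows as lines. Every $pg(s,\tau,2)$ gives such a $(v,b,\tau+1,T)$ PDA, where $T=b(v-s-1)/3$.

*Proof.* Suppose that equality holds. By Theorem 1, the PDA is $3$-regular, every row has $t$ stars, and (1) is tight. Thus every set $U(j,j')$ in the proof of Lemma 2 has $Z-1$ members. So two columns with a common star row have no second one.

If cell $(i,j)$ contains an integer, the columns of its other two occurrences are points of line $i$ collinear with $j$. On the other hand, the number of ordered pairs of collinear points with the first on line $i$ and the second outside it is $t(Z-1)(t-1)$. By equality in (1), this number is $2(K-t)$. Each of the $K-t$ outside points is therefore collinear with exactly two points of the line.

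Conversely, in a $pg(s,\tau,2)$, each nonincident point–line pair is a vertex and its opposite side in exactly one triangle. Put stars at the incident pairs, and give the three vertex–opposite side pairs of each triangle a common integer. Then C1 and C2 hold, and the gain is $3$. The same count of collinear pairs gives $2(K-t)=t(Z-1)(t-1)$, which is equality in (7). ∎

When $s=1$ or $\tau=1$, these arrays are conjugates of MN PDAs and were treated in [1].

**Theorem 4.** If a $pg(s,\tau,2)$ exists with $s,\tau\ge2$, then there are Pareto-optimal PDAs with parameters
$$(v,\ b,\ \tau+1,\ T),\qquad (v,\ T,\ T-b+\tau+1,\ b),\qquad (T,\ b,\ b-3,\ v).$$
Applying this to the dual geometry as well shows that all six conjugates are Pareto-optimal.

*Proof.* The first two PDAs are covered by Theorem 3 and Lemma 4. The third is obtained by exchanging columns and integers.

Suppose that a $(T,F',F'-d',S')$ PDA dominates the third. Then $d'=3F'/b\in\{1,2,3\}$ and $S'\le d'v/3$. Its rows contain $3T/b=v-s-1$ integers on average, so Lemma 1 gives
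$$S'\ge v-s-2+d'.$$
Since $s\tau\ge4$, we have $v\ge3(s+1)$, and therefore $S'\ge2v/3+d'-1$. This excludes $d'=1$ and $d'=2$.

Hence $F'=b$ and $S'<v$. Exchanging columns and integers gives a $3$-regular $b\times S'$ array with $n=3T$ integer entries and $E'=bS'-n$ stars. The array of the geometry has the same $n$ and has $E=bv-n$ stars. It satisfies
$$2n=Es\tau=E\Big(\frac Ev-1\Big)\Big(\frac Eb-1\Big).$$
But $E'<E$, and $E'/S'=b-n/S'<E/v$. This contradicts Lemma 3. ∎

**Example 1.** A Latin square of order $q\ge3$ gives a $pg(2,q-1,2)$. Its points are the rows, columns and symbols of the square, and its lines are the cells. Further geometries are $pg(5,5,2)$ [11], $pg(4,17,2)$ [12] and $pg(8,20,2)$ [13]. The following PDAs and all their conjugates are therefore Pareto-optimal.

| Geometry | $(K,F,Z,S)$ | $M/N$ | $R$ |
|---|---|---|---|
| $pg(2,q-1,2)$ | $(3q,\ q^2,\ q,\ q^3-q^2)$ | $1/q$ | $q-1$ |
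| $pg(5,5,2)$ | $(81,\ 81,\ 6,\ 2025)$ | $2/27$ | $25$ |
| $pg(4,17,2)$ | $(175,\ 630,\ 18,\ 35700)$ | $1/35$ | $170/3$ |
| $pg(8,20,2)$ | $(729,\ 1701,\ 21,\ 408240)$ | $1/81$ | $240$ |

The parameters in the first row are those of the partition PDA of [3] with $m=2$; see also [9] for this family. Its conjugate has the parameters in [1, Lemma 2] with $m=2$. So this case gives a positive answer to the question in the conclusion of [1] about previously known PDAs.

### B. The Golay code

**Theorem 5.** There are Pareto-optimal PDAs with parameters
$$(8,8,4,8),\qquad(64,64,8,896),\qquad(2048,2048,24,1036288).$$
Their conjugates $\mathbf P^c$ are also Pareto-optimal.

*Proof.* Let $C\subseteq\mathbb F_2^z$ be the zero code for $z=4$, the repetition code for $z=8$, or the extended Golay code for $z=24$. In each case, all words have even weight, no nonzero word has weight below $8$, and
$$\frac{2^{z-1}}{|C|}=z+\binom z3.$$
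So every odd-weight coset of $C$ contains exactly one vector of weight $1$ or $3$.

Index the rows by the odd cosets $x$ and the columns by the even cosets $y$. Put a star at $(x,y)$ if $x+y$ contains a vector of weight $1$. Otherwise $x+y=e_i+e_j+e_k+C$ for a unique set $\{i,j,k\}$, where the $e_i$ are the unit vectors. Give a common integer to the four cells
$$(x+u,\ y+u),\qquad u\in\{0,\ e_i+e_j,\ e_i+e_k,\ e_j+e_k\}.$$
These sets partition the nonstar cells. For distinct $u,u'$, the vector $e_i+e_j+e_k+u+u'$ has weight $1$, so C1 holds.

The PDA has gain $4$, $t=Z=z$ and $F-Z=\binom z3$. Thus (3) is an equality for $r=4$, and Lemma 4 applies. ∎

## V. The Asymptotic Tradeoff

Few partial geometries with $\alpha=2$ are known. For the asymptotic result, it is enough to have the defining property for most point–line pairs.

We use three operations that preserve C1: deleting rows or columns, replacing integers by stars, and joining arrays with disjoint sets of integers as blocks of a larger array. In particular, suppose that an $F\times K$ array has at most $Z$ stars in each column and at most $S$ distinct integers, where $Z\le F$. Then it yields a $(K,F,Z,S)$ PDA.

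### A. The construction

The geometry below is a quotient of the affine part of a Payne-derived generalized quadrangle [14]. Taking a quotient to multiply the number of short paths is an idea familiar from Füredi's construction [15]. The second step weights the geometry by transversal designs, in the manner of Wilson [16]. We weight points and lines simultaneously, which lets us choose the two dimensions of the array independently.

**Lemma 5.** Fix $\varepsilon>0$, and let $K,F\to\infty$ with $\sqrt K\ll F\ll K^2$. Eventually there is an $F\times K$ array with at most $(1/3+\varepsilon)KF$ distinct integers and at most $(1+\varepsilon)(2F^2/K)^{1/3}$ stars in each column.

*Proof.* Fix a power of two $q$ with $q\ge4$ and $1/q<\varepsilon/2$.

*Step 1: the geometry.* Let $G=\mathbb F_q/\mathbb F_2$ be the quotient of additive groups. For $u,v\in\mathbb F_q^2$ put $\omega(u,v)=u_1v_2+u_2v_1$. Choose a point $o_\ell$ on each affine line $\ell$ of $\mathbb F_q^2$.

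Our points are the pairs $(v,z)\in\mathbb F_q^2\times G$. Our lines are the sets
$$L(\ell,c)=\{(u,\ c+\omega(o_\ell,u)):u\in\ell\},\qquad c\in G,$$
where the second coordinate is read in $G$. There are $K_0=q^3/2$ points and $F_0=q^2(q+1)/2$ lines. Each line has $q$ points, and each point lies on $q+1$ lines.

For $u,v\in\ell$ we have $\omega(u+o_\ell,v+o_\ell)=0$, that is,
$$\omega(o_\ell,u)+\omega(o_\ell,v)=\omega(u,v).$$
Thus two points $(u,z)$ and $(v,z')$ with $u\ne v$ are collinear exactly when $z+z'=\omega(u,v)$ in $G$. The line through them is then unique.

Call the pair consisting of $(v,z)$ and $L(\ell,c)$ *good* if $v\notin\ell$. A fraction $1-1/q$ of all point–line pairs are good. For a good pair, the point of $L(\ell,c)$ above $u\in\ell$ is collinear with $(v,z)$ exactly when
$$\omega(o_\ell+v,u)\in z+c,$$
where $z+c$ is viewed as a two-element subset of $\mathbb F_q$. Since $v\notin\ell$, the map $u\mapsto\omega(o_\ell+v,u)$ is a bijection from $\ell$ to $\mathbb F_q$. So there are exactly two such points.

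Call three pairwise collinear points a *triangle* if their first coordinates are not collinear in $\mathbb F_q^2$. The three vertex–opposite side pairs of a triangle are good. We have just shown that these triples partition the good pairs.

*Step 2: weighting.* Let $p,p'>q$ be primes. For each line $L$, label its points $x$ by distinct elements $\lambda(x,L)\in\mathbb F_p$. For each point $x$, label the lines $L$ through it by distinct elements $\kappa(x,L)\in\mathbb F_{p'}$. Define an array as follows.

- A column is a triple $(x,a,\beta)$, where $x$ is a point, $a\in\mathbb F_p$, and $\beta$ is a polynomial of degree at most one over $\mathbb F_{p'}$.
- A row is a triple $(L,\alpha,b)$, where $L$ is a line, $\alpha$ is a polynomial of degree at most one over $\mathbb F_p$, and $b\in\mathbb F_{p'}$.
- Their cell is a star if $x\in L$, $\alpha(\lambda(x,L))=a$ and $\beta(\kappa(x,L))=b$.

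There are $K_1=K_0pp'^2$ columns and $F_1=F_0p^2p'$ rows. Each column has $(q+1)p$ stars.

Take a triangle with vertices $x_1,x_2,x_3$ and opposite sides $L_1,L_2,L_3$. Choose $(a_1,a_2,a_3)\in\mathbb F_p^3$ and $(b_1,b_2,b_3)\in\mathbb F_{p'}^3$. Interpolation determines unique polynomials $\alpha_i,\beta_i$ with
$$\alpha_i(\lambda(x_j,L_i))=a_j,\qquad\beta_i(\kappa(x_i,L_j))=b_j\qquad(j\ne i).$$
Give a common new integer to the three cells with column $(x_i,a_i,\beta_i)$ and row $(L_i,\alpha_i,b_i)$, for $i=1,2,3$. The displayed equations say that the six cross cells are stars, so C1 holds.

A cell above a good pair determines the triangle and all the $a_i$ and $b_i$. It therefore receives exactly one integer. Give each remaining nonstar cell an integer of its own. In total we use at most $(1/3+1/q)K_1F_1$ integers.

*Step 3: the dimensions.* Put
$$\xi=\Big(\frac{F^2K_0}{KF_0^2}\Big)^{1/3},\qquad\eta=\Big(\frac{K^2F_0}{FK_0^2}\Big)^{1/3}.$$
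Then $K=K_0\xi\eta^2$ and $F=F_0\xi^2\eta$. Both $\xi$ and $\eta$ tend to infinity. Let $p$ and $p'$ be the least primes that are at least $\xi$ and $\eta$, respectively. By the prime number theorem,
$$K\le K_1=(1+o(1))K,\qquad F\le F_1=(1+o(1))F,$$
and
$$(q+1)p=(1+o(1))\Big(\frac{2(q+1)}{q}\cdot\frac{F^2}{K}\Big)^{1/3}.$$
Deleting the surplus rows and columns completes the proof. ∎

Two simpler arrays will adjust the gain. The second uses the coordinate exchanges of [6, Section 2.2].

**Lemma 6.** Let $K,F\to\infty$. Eventually the following $F\times K$ arrays exist.

1. For fixed $0<\varepsilon<1$, an array with at most $(1/2+\varepsilon)KF$ integers and $O_\varepsilon(1+F/K)$ stars per column.
2. If $F\le K$, an array with at most $0.3KF$ integers and $O(F^{1/3})$ stars per column.

*Proof.* For the first array, put $m=\lfloor\varepsilon\min(K,F)/2\rfloor$. Use an $m\times m$ block with stars on the diagonal and one integer for each symmetric pair of cells. Join $\lceil F/m\rceil\times\lceil K/m\rceil$ copies and trim the result. There are at most $(K+m)(F+m)/2$ integers, and at most $\lceil F/m\rceil$ stars per column.

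For the second array, put $\nu=\lfloor(F/100)^{1/3}\rfloor$, and index the rows and columns of a block by $\{1,\dots,\nu\}^3$. Put a star when the two indices agree in at least two coordinates. This gives at most $3\nu$ stars per column.

If the indices differ in all coordinates, exchanging any two coordinates between them gives three further cells. Give these four cells a common integer. Any two of them are related by such an exchange, so C1 holds. Give the at most $3\nu^5$ other nonstar cells separate integers.

Join and trim copies of this block as before. There are at most $(1/4+3/\nu)(1.01)^2KF$ integers, and $O(\nu)$ stars per column. ∎

### B. The tradeoff

We first state the result for a prescribed gain.

**Theorem 6.** Fix $2<g\le3$ and put $\varphi=3(g-2)/g$. Let $K,F\to\infty$ with $\sqrt K\ll F\ll K^2$. If $g=3$, assume also that $F=\Theta(K)$. Then the least $Z$ for which a $(K,F,Z,S)$ PDA of gain at least $g$ exists is
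$$(1+o(1))\Big(\frac{2\varphi^2F^2}{K}\Big)^{1/3}.$$

*Proof.* Denote the main term by $Z_0$, and note that $1\ll Z_0\ll F$. By (7), every such PDA has $Z^3>2\varphi^2F(F-Z)/K$. This gives the lower bound.

For the upper bound we prove the following statement.

> $(\dagger)$ For every $\varepsilon>0$ there is $\theta>0$ such that, eventually, some $F\times K$ array has at most $(1+\varepsilon)Z_0$ stars per column and at most $(1/g-\theta)KF$ integers.

This suffices, because $(1/g-\theta)KF\le K(F-Z)/g$ eventually when $Z=o(F)$.

Suppose that $g<3$, and fix a small $\delta>0$ with $\varphi+\delta<1$. Fill $\lceil(\varphi+\delta)F\rceil$ rows by Lemma 5 and the other rows by Lemma 6(1), both with error parameter $\delta/12$. Since $\varphi/3+(1-\varphi)/2=1/g$, the number of integers is at most
$$\Big(\frac1g-\frac{\delta}{12}+o(1)\Big)KF.$$
The first part has at most $(1+O(\delta)+o(1))Z_0$ stars per column. The second has $O_\delta(1+F/K)=o(Z_0)$. Taking $\delta$ small proves $(\dagger)$.

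Suppose that $g=3$ and $F=\Theta(K)$. For a small fixed $\delta>0$ we have $\lceil\delta F\rceil\le K$. Fill $\lceil\delta F\rceil$ rows by Lemma 6(2), and the other rows by Lemma 5 with error parameter $\delta/60$. The number of integers is at most
$$\Big(\frac13-\frac{\delta}{60}+o(1)\Big)KF.$$
Since $F^{1/3}=\Theta(Z_0)$, each column has at most $(1+O(\delta^{1/3}))Z_0$ stars. Again $(\dagger)$ follows. ∎

Conjugation now gives the tradeoff between the rate and the packet number.

**Theorem 7.** For $h>2$ put $c_h=(18(h-2)^2)^{1/3}/h$.

1. Every PDA with memory ratio $1-h/K$ and packet number $F$ has
$$R>\frac hK\big(1+c_hF^{-1/3}\big).$$
2. Fix $2<h\le3$, and let $K,F\to\infty$ with $hF/K$ an integer. Assume that $K^{3/2}\ll F\ll K^3$ if $h<3$, and that $F=\Theta(K^2)$ if $h=3$. Then the least rate of a PDA with $K$ users, memory ratio $1-h/K$ and packet number $F$ is
$$\frac hK\Big(1+(1+o(1))\,c_hF^{-1/3}\Big).$$

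*Proof.* Put $d=hF/K$, $\varphi=3(h-2)/h$ and $\sigma_0=(2\varphi^2d^2/K)^{1/3}$. Then $\sigma_0/d=c_hF^{-1/3}$. A PDA with $S=d+\sigma$ has rate $(h/K)(1+\sigma/d)$.

The conjugate of such a PDA is a $(K,S,\sigma,F)$ PDA of gain $h$. By (7),
$$2\varphi^2d\le\sigma(\sigma-1)\Big(\frac{K\sigma}S-1\Big)<\frac{K\sigma^3}{d}.$$
Hence $\sigma>\sigma_0$, which proves the first statement.

Under the hypotheses of the second statement we have $\sqrt K\ll d\ll K^2$, and $d=\Theta(K)$ if $h=3$. In particular, $1\ll\sigma_0\ll d$. Fix $\varepsilon>0$, and put $\sigma=\lceil(1+2\varepsilon)\sigma_0\rceil$ and $S=d+\sigma$. Then $S=(1+o(1))d$.

Apply $(\dagger)$ with $g=h$ to arrays with $S$ rows and $K$ columns. Eventually we obtain an array with at most $\sigma$ stars per column and at most
$$\Big(\frac1h-\theta\Big)KS\le \frac{Kd}h=F$$
integers. It gives a $(K,S,\sigma,F)$ PDA, whose conjugate is a $(K,F,F-d,S)$ PDA. Since $\varepsilon$ is arbitrary, the second statement follows. ∎

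The bound in the first statement decreases with $F$. So the formula in the second statement also holds for the least rate over all packet numbers at most $F$. In this sense it describes the Pareto frontier.

## VI. Comparison with Previously Known PDAs

### A. Comparison of the lower bounds

Fix $2<h<3$. The inequalities $g\le t+1$ and $S\ge\lceil h\rceil+d-1$ from [1] bound the excess from below by
$$\frac{h-1}{K-h+1}\qquad\text{and}\qquad\frac{2K}{hF},$$
respectively. Both are $o(F^{-1/3})$ in the range of Theorem 7.

The first is much larger than $F^{-1/3}$ when $F\gg K^3$, and the second is much larger when $F\ll K^{3/2}$. So the cube-root law fails in those two ranges. It occupies the interval of exponents between the regimes of the two earlier bounds.

### B. Comparison of the constructions

Let $M/N=1-3/K$. The following table lists the limit of $F^{1/3}$ times the excess.

| PDA | Order of $F$ | Limit |
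|---|---|---|
| $\mathbf P_1$ of [1], with $K=\binom k2$ | $K^{3/2}$ | $(4/3)^{1/3}\approx1.101$ |
| Conjugate from $pg(q-1,2,2)$ | $K^{3/2}$ | $1$ |
| Theorem 7 | $K^2$ | $(2/3)^{1/3}\approx0.874$ |
| Conjugate from $pg(2,q-1,2)$ | $K^3$ | $1$ |
| MN PDA | $K^3$ | $(4/3)^{1/3}\approx1.101$ |

The first and last rows follow from the excess $2/(k-2)$ with $F=\binom k3$, where $k=K$ for the MN PDA. The second and fourth follow from the excess $1/(q-1)$ with $F=q^2(q-1)$.

Although the two arrays compared in [1] are Pareto-optimal, their constant is larger by a factor of $2^{1/3}$ than the one attained between them. By Theorem 7(1), no family of PDAs with this memory ratio has a smaller constant than the middle row.

## VII. Conclusion

We proved a third lower bound for PDAs and determined when its gain-three form is attained. This gave Pareto-optimal PDAs from partial geometries, and the gain-four form gave one from the Golay code. For fixed $2<K(1-M/N)<3$, we determined the leading term of the excess rate for all packet numbers with $K^{3/2}\ll F\ll K^3$.

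For $K(1-M/N)=3$, the lower bound holds for every $F$, but we matched its constant only for $F=\Theta(K^2)$. It remains open whether the same constant is correct for the other packet numbers between $\mathbf P_1$ and the MN PDA. It would also be interesting to know whether the case $r=4$ of Theorem 1 is asymptotically tight for square arrays.
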